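# OPERATOR APPROXIMATION IN ONE SWEEP VIA EXPONENTIAL MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensorized Transformers attend along one coordinate at a time, yet they approximate every continuous operator between spaces of continuous fields, uniformly on compact sets. The existing proof combines two earlier universality theorems for neural operators with a kernel decomposition and a simulation by normalized blocks. We give a short direct proof. A softmax whose logit is linear in position is an exponential weight, so one sweep computes exponential moments of the input exactly. These moments determine the input, and the Stone–Weierstrass theorem then lets a single MLP produce the output. Padding with zero channels makes all normalization layers negligible. No operator-approximation theorem is used. The argument also shows that one sweep suffices, that fewer blocks do not, and that any continuous nonpolynomial activation will do.

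## 1 INTRODUCTION

Neural operators learn maps whose inputs and outputs are functions, such as the solution maps of partial differential equations (Chen & Chen, 1995; Kovachki et al., 2023). A basic question about any such architecture is whether it can approximate every continuous operator on a compact set of inputs.

**Full attention** has this property (Calvello et al., 2025), because it can compute spatial averages and averaging is enough for universality (Lanthaler et al., 2023). **Tensorized attention** is cheaper: as in axial attention (Ho et al., 2019), each block sees only one coordinate line. Anonymous (2026, Theorem 4.1) proves that it is also universal, with residual connections, layer normalization, and query–key normalization in place. That proof approximates the target by an integral neural operator, tensorizes each kernel, approximates each factor by a one-dimensional Transformer, and simulates the result with normalized blocks. The first and third steps each invoke an operator-universality theorem.

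We avoid these intermediate operators by using the identity $e^{\xi\cdot y}=\prod_j e^{\xi_jy_j}$. Integrals against the left side determine a continuous field. Each factor on the right, once normalized, is a softmax weight along one coordinate. The overall plan of attention probes, Stone–Weierstrass, and a final MLP follows Furuya et al. (2025; 2026), and Section 5 gives detailed credit. Our contributions are:

- We prove the full theorem of Anonymous (2026) from three short lemmas. The only approximation results we cite are Stone–Weierstrass and the density of two-layer MLPs in finite dimensions.
- We reduce the depth to one sweep, which is optimal, and remove the smoothness and Lipschitz assumptions on the activation.

## 2 PROBLEM SETUP

Let $d\ge1$, and let $\Omega=\prod_{j=1}^d\Omega_j$ be a product of compact intervals of positive length, with Lebesgue measure. The input and output spaces are

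$$\mathcal A=C(\Omega;\mathbb R^{d_a}),\qquad \mathcal U=C(\Omega;\mathbb R^{d_u}),\qquad \|v\|=\max_{x\in\Omega}|v(x)|_\infty. \tag{1}$$

The target is a continuous map $\mathcal G:K\to\mathcal U$ on a nonempty compact set $K\subset\mathcal A$. It need not be defined outside $K$.

We also cover *history inputs*. In that case $\mathcal A=C(\Omega\times\Omega_0;\mathbb R^{d_a})$, where $\Omega_0$ is a compact time interval of positive length. The model treats time as one more coordinate and returns its output at $t_{\rm last}=\max\Omega_0$.

## 3 METHODS

We first introduce the measurements used in the proof (Section 3.1), and then define the architecture that will compute them (Section 3.2).

### 3.1 Exponential Moments

For a frequency $\xi\in\mathbb R^d$ and a channel $c\in\{1,\dots,d_a\}$, define the *moment*

$$m_{\xi,c}(a)=\frac{\int_\Omega e^{\xi\cdot y}a_c(y)\,\mathrm dy}{\int_\Omega e^{\xi\cdot y}\,\mathrm dy}. \tag{2}$$

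This is a continuous linear functional on $\mathcal A$. By Fubini's theorem, it is an iterated one-dimensional average:

$$m_{\xi,c}(a)=\int_{\Omega_d}p_d^{\xi}(y_d)\cdots\int_{\Omega_1}p_1^{\xi}(y_1)\,a_c(y)\,\mathrm dy_1\cdots\mathrm dy_d,\qquad p_j^\xi(y_j)=\frac{e^{\xi_jy_j}}{\int_{\Omega_j}e^{\xi_js}\,\mathrm ds}. \tag{3}$$

### 3.2 Tensorized Transformer Architecture

**Pointwise maps.** Fix an activation $\sigma:\mathbb R\to\mathbb R$. An *MLP* is a map $z\mapsto W_2\,\sigma(W_1z+b_1)+b_2$, with $\sigma$ applied entrywise. A *normalization* of $z\in\mathbb R^N$ is

$$\mathcal N(z)=\gamma\odot\frac{z-\bar z\mathbf 1}{\sqrt{s(z)+\eta}}+\beta,\qquad s(z)=\frac1N\sum_{c=1}^N(z_c-\bar z)^2. \tag{4}$$

Here $\bar z$ is the mean of the entries in the centered form, and $\bar z=0$ in the uncentered form. The gain $\gamma$ and shift $\beta$ in $\mathbb R^N$ are free parameters. The form and the stabilizer $\eta>0$ are prescribed, and may differ between normalization layers.

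**Coordinate attention.** Write $x[y_j]$ for the result of substituting $y_j$ for $x_j$ in $x$. A head along coordinate $j$ sends a field $v:\Omega\to\mathbb R^C$ to

$$x\mapsto W^O\,\frac{\int_{\Omega_j}e^{\lambda(x,y_j)}\,W^Vv(x[y_j])\,\mathrm dy_j}{\int_{\Omega_j}e^{\lambda(x,y_j)}\,\mathrm dy_j},\qquad \lambda(x,y_j)=\frac{\big\langle \mathcal N^Q(W^Qv(x)),\,\mathcal N^K(W^Kv(x[y_j]))\big\rangle}{\sqrt{d_h}}, \tag{5}$$

where $W^Q,W^K,W^V\in\mathbb R^{d_h\times C}$ and $W^O\in\mathbb R^{C\times d_h}$. The operator $\mathcal K_j$ is a sum of $H\ge1$ such heads.

**Blocks and sweeps.** A block along coordinate $j$ is

$$\mathcal S_j=(\mathrm{Id}+\mathcal M_j\circ\mathcal N_{j,2})\circ(\mathrm{Id}+\mathcal K_j\circ\mathcal N_{j,1}), \tag{6}$$

where the MLP $\mathcal M_j$ and the normalizations act pointwise. A *tensorized Transformer* lifts $(x,a(x))$ affinely to $\mathbb R^C$, applies finitely many *sweeps* $\mathcal S_d\circ\cdots\circ\mathcal S_1$, and ends with a pointwise linear readout. Blocks have independent parameters, and the widths and head count may be any finite numbers. A *plain model* is defined in the same way, with every normalization replaced by the identity.

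These tensorized Transformers belong to the class specified by Anonymous (2026, Appendix C.1). That class also permits nonlinear liftings and relative-position biases, which we do not need.

## 4 APPROXIMATION THEORY

The next statement contains Theorem 4.1 of Anonymous (2026), which assumes $d\in\{2,3\}$ and a smooth, Lipschitz, nonpolynomial activation, and which allows any finite number of sweeps. The three lemmas it uses are proved in full in Appendix A.

**Theorem 4.1** (Approximation in One Sweep). *Suppose that $\sigma$ is continuous and not a polynomial. Given a nonempty compact set $K\subset\mathcal A$, a continuous map $\mathcal G:K\to\mathcal U$, and $\epsilon>0$, there is a tensorized Transformer $\mathcal T_\theta$ with one sweep such that*

$$\sup_{a\in K}\|\mathcal T_\theta(a)-\mathcal G(a)\|<\epsilon. \tag{7}$$

*The same holds for history inputs.*

*Proof.* Lemma A.1 gives moments $m_1,\dots,m_M$ and an MLP $\Psi$ such that the operator

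$$\mathcal T(a)(x)=\Psi\big(x,m_1(a),\dots,m_M(a)\big) \tag{8}$$

is within $\epsilon/2$ of $\mathcal G$ on $K$. By Lemma A.2, $\mathcal T$ is exactly a plain model with one sweep. Lemma A.3 then gives a tensorized Transformer $\mathcal T_\theta$ with one sweep that is within $\epsilon/2$ of $\mathcal T$ on $K$. Hence

$$\sup_{a\in K}\|\mathcal T_\theta(a)-\mathcal G(a)\|\le\sup_{a\in K}\|\mathcal T(a)-\mathcal G(a)\|+\sup_{a\in K}\|\mathcal T_\theta(a)-\mathcal T(a)\|<\epsilon. \tag{9}$$

For history inputs, number the $d+1$ coordinates of $\Omega\times\Omega_0$ in the order of the sweep. Apply the case just proved to the continuous operator $\widehat{\mathcal G}(a)(x,t)=\mathcal G(a)(x)$, and set $t=t_{\rm last}$. □

**Remark 4.2.** The number of blocks cannot be reduced. A model with fewer than $d$ blocks never attends along some coordinate $j$. Its output on the face $\{x_j=\min\Omega_j\}$ therefore depends only on the input on that face, where the inputs $0$ and $a(x)=(x_j-\min\Omega_j)\mathbf 1$ agree. For $K=\{0,a\}$, $\mathcal G(0)=0$, and $\mathcal G(a)=\mathbf 1$, the error is at least $1/2$.

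## 5 RELATED WORKS

**Proofs for tensorized attention.** The only earlier proof we know for this architecture is that of Anonymous (2026). Table 1 compares it with ours. Cheng et al. (2026) analyze an axial block without normalization, for a class of low-rank operators on a fixed grid.

Table 1: Ingredients and conclusions of the two proofs. Both use Stone–Weierstrass, MLP density, and Fubini's theorem.

| | Anonymous (2026) | This paper |
|---|---|---|
| Operator-universality theorems cited | Kovachki et al. (2023, Theorem 11); Calvello et al. (2025, Theorem 22) | None |
| Extension of $\mathcal G$ beyond $K$ | Dugundji's theorem | Not needed |
| Kernel factorization | Approximate | Exact |
| One kernel factor, before normalization | Approximated by a Transformer | Equal to one head |
| Arguments propagating errors through layers | Three | One |
| Number of blocks | Finite, unspecified | $d$ |
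| Nonpolynomial activation | Smooth and Lipschitz | Continuous |

**Averaging.** The global average is a composition of $d$ coordinate averages. One could therefore shorten the earlier proof by combining Lanthaler et al. (2023, Theorem 2.1) with Lemma C.6 of Anonymous (2026). This leaves the main work inside a cited universality theorem, whose proof uses mollification, a finite expansion of the output, and separate networks for encoding and decoding. Here softmax supplies the test functions itself, so only one network has to be chosen.

**Attention probes.** The closest arguments are those of Furuya et al. (2025; 2026). They apply Stone–Weierstrass to attention outputs, which are logarithmic derivatives of the Laplace transform of a token distribution. The 2026 paper treats causal attention on an interval without normalization. It already uses a constant channel, scalar heads writing to separate channels, and one final MLP. In our version, the logits see only position and the values see only data. The probes are then linear in the input, so they separate inputs by a density argument and factor across coordinates by Eq. 3. For finitely many tokens, de Feo (2026) likewise uses positional attention to take invertible linear measurements. Approximation by a nonlinear function of finitely many linear measurements is classical (Boyd & Chua, 1985; Chen & Chen, 1995), and Lemma A.1 is an instance of that idea.

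**Normalization.** Adding channels to control layer normalization is also a known device. Anonymous (2026, Lemma C.6) pairs each feature with its negative and adds two large constants. Horbatko (2026, Appendix J) appends a wide, fixed, zero-mean vector. Lemma A.3 is a variant of the latter in which the appended vector is zero. The same padding then handles tokens, queries, and keys.

## 6 DISCUSSION

Universality of tensorized Transformers follows from the fact that exponentials both factor over coordinates and determine continuous fields. Before normalization is inserted, our construction has input-independent attention weights and a single nonzero MLP. Adaptive kernels and intermediate MLPs may help efficiency or training, but universality does not rest on them.

The argument has limitations, which it shares with the original theorem. First, it gives no rate: the number of heads, the widths, and the weights may grow quickly as $\epsilon\to0$. Second, it assumes positive stabilizers in Eq. 4. Third, it concerns the continuum model on a product domain, and does not explain the accuracy of trained models of a fixed size.

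## A ASSUMPTIONS AND PROOFS

### A.1 Assumptions and Classical Results

Throughout, $\Omega$, $\mathcal A$, and $\mathcal U$ are as in Eq. 1, and $\sigma$, $K$, and $\mathcal G$ satisfy the hypotheses of Theorem 4.1. We use two classical theorems.

**Stone–Weierstrass** (Rudin, 1976, Theorem 7.32). *If $X$ is a compact metric space, then every subalgebra of $C(X;\mathbb R)$ that contains the constants and separates points is uniformly dense.*

**MLP density** (Pinkus, 1999, Theorem 3.1, applied to each output). *If $\sigma$ is continuous and not a polynomial, then every continuous map $\mathbb R^r\to\mathbb R^{r'}$ is a uniform limit of MLPs on any given compact set.*

### A.2 Moment Approximation

**Lemma A.1** (Finitely many moments suffice). *For every $\delta>0$, there are moments $m_1,\dots,m_M$, with $M\ge1$, and an MLP $\Psi:\mathbb R^{d+M}\to\mathbb R^{d_u}$ such that*

$$\sup_{a\in K,\;x\in\Omega}\big|\Psi(x,m_1(a),\dots,m_M(a))-\mathcal G(a)(x)\big|_\infty<\delta. \tag{10}$$

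*Proof.* The functions $y\mapsto e^{\xi\cdot y}$ span an algebra that contains the constants and separates the points of $\Omega$. Their span is therefore dense in $C(\Omega;\mathbb R)$. If $a$ and $a'$ have the same moments, then each $a_c-a'_c$ is orthogonal to this span, hence to itself, and so $a=a'$.

Consequently, the polynomials in $x_1,\dots,x_d$ and the moments of $a$ separate the points $(a,x)$ of the compact metric space $K\times\Omega$. They form an algebra of continuous functions containing the constants. The map $(a,x)\mapsto\mathcal G(a)(x)$ is continuous on this space, because

$$|\mathcal G(a')(x')-\mathcal G(a)(x)|_\infty\le\|\mathcal G(a')-\mathcal G(a)\|+|\mathcal G(a)(x')-\mathcal G(a)(x)|_\infty.$$

Stone–Weierstrass, applied to each output channel, gives finitely many moments and a polynomial map $P$ such that $P(x,m_1(a),\dots,m_M(a))$ is uniformly within $\delta/2$ of $\mathcal G(a)(x)$. The arguments of $P$ range over a compact subset of $\mathbb R^{d+M}$. Choose an MLP $\Psi$ within $\delta/2$ of $P$ on that set. □

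### A.3 Transformer Realization

**Lemma A.2** (One sweep computes the moments). *For any moments $m_\ell=m_{\xi_\ell,c_\ell}$, $1\le\ell\le M$, and any MLP $\Psi$, the operator in Eq. 8 is a plain model with one sweep.*

*Proof.* Use one constant channel, $d$ position channels, $d_u$ output channels, and channels $z_{\ell j}$ for $1\le\ell\le M$ and $0\le j\le d$. The lifting puts $1$ in the constant channel, $x$ in the position channels, $a_{c_\ell}(x)$ in $z_{\ell0}$, and zero elsewhere. Set the MLPs of the first $d-1$ blocks to zero.

Block $j$ has $M$ heads with $d_h=1$. In head $\ell$, the query is $(\xi_\ell)_j$ times the constant channel, the key is the $j$th position channel, and the value is $z_{\ell,j-1}$. The result is added to $z_{\ell j}$, which was zero until then. The residual connection preserves all other channels. The logit in Eq. 5 is $(\xi_\ell)_j\,y_j$, so

$$z_{\ell j}(x)=\int_{\Omega_j}p_j^{\xi_\ell}(y_j)\,z_{\ell,j-1}(x[y_j])\,\mathrm dy_j. \tag{11}$$

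By Eq. 3, $z_{\ell d}(x)=m_\ell(a)$ at every $x$. The MLP of block $d$ adds $\Psi(x,z_{1d},\dots,z_{Md})$ to the output channels, and the readout selects them. □

### A.4 Normalization

**Lemma A.3** (Zero padding). *For every plain model $\mathcal T$, there are tensorized Transformers $\mathcal T_n$ with the same number of blocks such that $\sup_{a\in K}\|\mathcal T_n(a)-\mathcal T(a)\|\to0$ as $n\to\infty$.*

*Proof.* Fix $r$, and pad a vector $w\in\mathbb R^r$ with zeros to obtain $z=(w,0)\in\mathbb R^N$. If $|w|_\infty\le B$, then $|\bar z|\le rB/N$ and $0\le s(z)\le rB^2/N$ in both forms of Eq. 4. Take $\beta=0$, and let $\gamma$ equal $\sqrt\eta$ on the first $r$ channels and zero on the rest. Then

$$\mathcal N(w,0)=(\nu_N(w),0),\qquad \nu_N(w)=\frac{w-\bar z\mathbf 1}{\sqrt{1+s(z)/\eta}}\longrightarrow w\quad(N\to\infty), \tag{12}$$

uniformly on bounded sets.

Let $\mathcal T$ have width $C$ and $H$ heads of dimension $d_h$. For $n\ge\max(C,d_h)$, enlarge the head dimension to $n$ and the width to $Hn$ by padding the weights and biases with zeros. Insert every normalization with the parameters above. Multiply the query and key gains by $(n/d_h)^{1/4}$, which turns the new factor $n^{-1/2}$ in the logit back into $d_h^{-1/2}$. Call the result $\mathcal T_n$. Its added channels are always zero. On the original channels it performs exactly the operations of $\mathcal T$, with a map $\nu_n$ or $\nu_{Hn}$ at each normalization site.

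Every intermediate quantity of $\mathcal T$ is a continuous function on the compact space $K\times\Omega$, or on $K\times\Omega\times\Omega_j$ inside a head. These quantities are therefore bounded, and the softmax denominators are bounded away from zero. Uniform convergence to such quantities is preserved by each operation in the model:

- by the maps $\nu_n$ and $\nu_{Hn}$, because of Eq. 12;
- by affine maps, products, $\exp$, and $\sigma$, which are uniformly continuous on bounded sets;
- by evaluation at $x[y_j]$, integration over $\Omega_j$, and division by the softmax denominators.

The two models start from the same lifted field and perform a fixed finite sequence of these operations. By induction along that sequence, $\mathcal T_n(a)(x)\to\mathcal T(a)(x)$ uniformly on $K\times\Omega$. □
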